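# The worst-case cost of eliminating an asset in conjugate gradient portfolio optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

A minimum-variance problem is often passed to a conjugate gradient method after one asset has been eliminated through the budget constraint. We determine what this step can cost, assuming exact arithmetic and exact line searches, and counting iterations from the worst starting point. If the projected method, which eliminates no asset, attains a relative error $\varepsilon\in(0,1)$ in $k$ iterations, then
$$N(k)=2k+\sum_{m=1}^k\lceil\log_2m\rceil\sim k\log_2k$$
iterations suffice after any elimination. For every $k$ and $\varepsilon$, some covariance matrix requires exactly this many, whichever asset is eliminated. The same sharp law governs positive semidefinite rank-one updates of positive definite matrices, and we find its analogue for every rank. Thus the known doubling bound for exact solution after a rank-one update fails at every tolerance in $(0,1)$. For small fixed tolerances and large $k$, a loss of order $\log k$ already occurs for covariance matrices with condition number at most $2k^4$. Finally, for $n$ assets and $\varepsilon\le1/2$, the choice of the eliminated asset changes the count by a factor $O(\log n)$, and this order is attained.

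**Mathematics Subject Classification 2000:** 65F10, 65K05, 90C20

**Keywords:** Conjugate gradient, Low-rank update, Worst-case iteration count, Portfolio selection.

## 1. INTRODUCTION

The portfolio of least risk in the sense of Markowitz [11] solves
$$\min\ w^TVw\quad\text{subject to}\quad \mathbf 1^Tw=1, \tag{1}$$
where $V$ is the covariance matrix of $n$ assets and $\mathbf 1$ is the vector of ones. Once the constraint is removed, the resulting function $f$ can be minimized by a conjugate gradient (CG) iteration
$$x_{k+1}=x_k+\alpha_kd_k, \tag{2}$$
with step size $\alpha_k$ and search direction $d_k$. Write $g_k=\nabla f(x_k)$. The MHS method of Mtagulwa et al. [12] takes
$$d_k=\begin{cases}-g_k,&\text{if }k=0\text{ or }|g_k^Tg_{k-1}|\ge0.5\|g_k\|^2,\\[2pt] -\Big(1+\beta_k\dfrac{g_k^Td_{k-1}}{\|g_k\|^2}\Big)g_k+\beta_kd_{k-1},&\text{otherwise.}\end{cases} \tag{3}$$
Whenever the second line applies, their hybrid coefficient equals that of Hestenes and Stiefel [7],
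$$\beta_k=\frac{g_k^T(g_k-g_{k-1})}{d_{k-1}^T(g_k-g_{k-1})}.$$

The authors of [12] apply this method to ten stocks by substituting $w_{10}=1-\sum_{i<10}w_i$, and they report iteration counts from thirty starting points. The substitution singles out one stock, although problem (1) does not. How many iterations can the substitution cost, and how much can the choice of the stock matter?

Elimination is known to affect conditioning. For example, Gould et al. [5] study the projected CG method, which needs no null space basis, and Bochev and Lehoucq [2] discuss the drawbacks of fixing one unknown in the Neumann problem. For (1), elimination amounts spectrally to a positive semidefinite rank-one update of the Hessian. We therefore recall what is known when a positive definite matrix $A$ is replaced by $B$, where $B-A$ is positive semidefinite of rank $s$.

Jennings [10] and Axelsson and Lindskog [1] treat outlying eigenvalues by placing a root of the residual polynomial at each of them. Their argument bounds the relative error for $B$ after $k+s$ iterations by
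$$2\left(\frac{\sqrt{\kappa(A)}-1}{\sqrt{\kappa(A)}+1}\right)^k,$$
where $\kappa(A)$ is the condition number. Hyvönen and Nevanlinna [9] obtain bounds that are robust under low-rank perturbations from the growth of the resolvent. Both approaches transfer an estimate for $A$, which may be far from the actual behaviour of CG on $A$.

The closest result is due to Farrell [3], who compares actual counts. He showed that a rank-$s$ update of a diagonalizable matrix multiplies the number of distinct eigenvalues by at most $s+1$. Let $K_\varepsilon(A)$ be the least number of CG iterations that gives relative error at most $\varepsilon$, in the energy norm, from every starting point. His theorem gives
$$K_0(B)\le(s+1)K_0(A). \tag{4}$$
This concerns exact solution only. We know of no earlier sharp comparison at a positive tolerance.

In this paper, we find the largest possible value of $K_\varepsilon(B)$ given $K_\varepsilon(A)\le k$, for all $k$, $s$ and $\varepsilon\in(0,1)$. It does not depend on $\varepsilon$, and it exceeds the bound in (4) by a factor of order $\log k$. For $s=1$ it is attained by the substitution used in [12]. Section 2 sets up the comparison, Section 3 proves the upper bounds, and Section 4 gives the matching examples.

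## 2. PROJECTION AND ELIMINATION

Let $e_1,\dots,e_n$ be the coordinate vectors. For $1\le j\le n$, let $Z_j$ have the columns $e_i-e_j$, $i\ne j$. Eliminating asset $j$ means writing
$$w=e_j+Z_jx. \tag{5}$$
Alternatively, let the columns of $Z_0$ be an orthonormal basis of $\mathbf 1^\perp$, and write
$$w=\mathbf 1/n+Z_0x. \tag{6}$$
This gives the projected method [5], which treats all assets alike. It can be implemented without $Z_0$, by subtracting from each gradient the mean of its entries.

In each case $f(x)=w^TVw$ has Hessian $2H_j$, where
$$H_j=Z_j^TVZ_j,\qquad 0\le j\le n.$$
If $x_*$ and $w_*$ denote the minimizers, then
$$\|x-x_*\|_{H_j}^2=(x-x_*)^TH_j(x-x_*)=w^TVw-w_*^TVw_*.$$
Hence all $n+1$ formulations measure the same error, the square root of the excess risk. We compare the following runs.

**Algorithm 1** The MHS method for problem (1) in formulation $j$

1. Choose $j\in\{0,\dots,n\}$ and a feasible portfolio. Find its coordinates $x_0$ from (5) or (6).
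2. **for** $k=0,1,\dots$ **do**
3. &emsp;Stop if $g_k=0$.
4. &emsp;Form $d_k$ from (3), and let $\alpha_k$ minimize $f(x_k+\alpha d_k)$.
5. &emsp;Obtain $x_{k+1}$ from (2).
6. **end for**

## 3. ITERATION BOUNDS AFTER A LOW-RANK UPDATE

The following assumptions are in force throughout.

**ASSUMPTION 3.1.** We have $n\ge2$, and the matrices $V$, $A$ and $B$ are real, symmetric and positive definite.

**ASSUMPTION 3.2.** Arithmetic and line searches are exact.

Linear CG satisfies $g_k^Tg_{k-1}=g_k^Td_{k-1}=0$. By induction, Algorithm 1 therefore never restarts and coincides with linear CG. Its worst case is described by a theorem of Greenbaum, in which $\operatorname{sp}(A)$ denotes the spectrum.

**LEMMA 3.1.** [6] *For linear CG with matrix $A$,*
$$\max_{x_0\ne x_*}\frac{\|x_k-x_*\|_A}{\|x_0-x_*\|_A}=E_k(A):=\min_{\deg p\le k,\ p(0)=1}\ \max_{\lambda\in\operatorname{sp}(A)}|p(\lambda)|.$$

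Thus $K_\varepsilon(A)=\min\{k:E_k(A)\le\varepsilon\}$. We also use two consequences of Weyl's inequalities [8, Section 4.3].

- **(W1)** If $B-A$ has rank at most $s$, an interval free of eigenvalues of $A$ contains at most $s$ eigenvalues of $B$. Moreover, each eigenvalue of $A$ of multiplicity greater than $s$ is an eigenvalue of $B$.
- **(W2)** The number of eigenvalues of $B$ below $\lambda_{\min}(A)$ is at most the number of negative eigenvalues of $B-A$.

Our first step identifies elimination as a rank-one update.

**LEMMA 3.2.** *For $1\le j\le n$, the matrix $H_j$ has the same eigenvalues as $H_0+u_ju_j^T$, where $u_j=\sqrt n\,H_0^{1/2}Z_0^Te_j$. Moreover,*
$$\lambda_{\min}(H_0)\le\lambda_{\min}(H_j)\le n\lambda_{\min}(H_0).$$

PROOF. We have $Z_j=Z_0T$ with the square matrix $T=Z_0^TZ_j$. So $H_j=T^TH_0T$ has the eigenvalues of $H_0^{1/2}TT^TH_0^{1/2}$. From
$$Z_jZ_j^T=I-\mathbf 1e_j^T-e_j\mathbf 1^T+ne_je_j^T$$
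and $Z_0^T\mathbf 1=0$, we get $TT^T=I+nZ_0^Te_je_j^TZ_0$. This proves the first claim. Since $n\|Z_0^Te_j\|^2=n-1$, we have $I\preceq TT^T\preceq nI$, which proves the second. $\square$

Next we define the numbers that will give the answer. For a fixed integer $s\ge1$, put
$$\nu_1=1,\qquad N_s(m)=\sum_{i=1}^m(\nu_i+s),\qquad \nu_{m+1}=\left\lceil\frac{N_s(m)}m\right\rceil, \tag{7}$$
and write $N=N_1$.

**LEMMA 3.3.** *The sequence $\{\nu_m\}$ is nondecreasing, and*
$$1+s\sum_{m=1}^k\frac1m\ \le\ \frac{N_s(k)}k\ \le\ (s+1)\sum_{m=1}^k\frac1m. \tag{8}$$
*For $s=1$ and $h=\lfloor\log_2k\rfloor$,*
$$N(k)=(h+3)k-2^{h+1}+1=2k+\sum_{m=1}^k\lceil\log_2m\rceil. \tag{9}$$

PROOF. We have $N_s(1)=s+1$ and
$$\frac{N_s(m+1)}{m+1}-\frac{N_s(m)}m=\frac{s+\nu_{m+1}-N_s(m)/m}{m+1}\in\left[\frac s{m+1},\frac{s+1}{m+1}\right).$$
This gives (8) and the monotonicity.

The first formula in (9) holds for $k=1$. If it holds for $k$, then $h+1<N(k)/k\le h+2$. Therefore
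$$N(k+1)-N(k)=h+3=2+\lceil\log_2(k+1)\rceil.$$
The first formula takes the same value with $h$ and with $h+1$ at the argument $2^{h+1}$, so both formulas follow by induction. $\square$

The next lemma shows that the multiplicities $\nu_i$ compensate for $s$ additional roots to the right of each root of a polynomial.

**LEMMA 3.4.** *Let $0<r_1\le\dots\le r_k$ and $p(\lambda)=\prod_{i=1}^k(1-\lambda/r_i)$. If $\lambda>0$ and $|p(\lambda)|\le1$, then*
$$\prod_{i=1}^k|1-\lambda/r_i|^{\nu_i}\max\{1,|1-\lambda/r_i|\}^s\le|p(\lambda)|. \tag{10}$$

PROOF. We may assume $p(\lambda)\ne0$. Put $\ell_i=\ln|1-\lambda/r_i|$, and let $m$ be the number of indices with $r_i<\lambda/2$. Then $\ell_1\ge\dots\ge\ell_m>0$, while $\ell_i\le0$ for $i>m$.

*Case 1.* If $m=0$, then (10) follows from $\nu_i\ge1$.

*Case 2.* If $m\ge1$, put $a=N_s(m)/m\ge1$. The weights $\nu_i+s$, $i\le m$, are nondecreasing and have mean $a$. Chebyshev's sum inequality gives
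$$\sum_{i\le m}(\nu_i+s)\ell_i\le a\sum_{i\le m}\ell_i.$$
For $i>m$ we have $\nu_i\ge\nu_{m+1}\ge a$, and so $\nu_i\ell_i\le a\ell_i$. Hence the logarithm of the left side of (10) is at most $a\ln|p(\lambda)|\le\ln|p(\lambda)|$. $\square$

**THEOREM 3.5.** *Let $0<\varepsilon<1$, and let $B-A$ be positive semidefinite of rank at most $s$. Then*
$$K_\varepsilon(B)\le N_s(K_\varepsilon(A)).$$
*In particular, $K_\varepsilon(H_j)\le N(K_\varepsilon(H_0))$ for $j=1,\dots,n$.*

PROOF. Let $k=K_\varepsilon(A)\ge1$. Choose $p(\lambda)=\prod_{i=1}^k(1-z_i\lambda)$, with $z_i\in\mathbb C$, such that $|p|\le\varepsilon$ on $\operatorname{sp}(A)$. Replacing $z_i$ by $\max\{\operatorname{Re}z_i,0\}$ does not increase $|p|$ on $(0,\infty)$. By the minimality of $k$, none of the new $z_i$ is zero. So we may assume that $p$ has the form in Lemma 3.4.

Set $r_{k+1}=\infty$ and
$$G_i=\{\lambda\in(r_i,r_{i+1}):|p(\lambda)|>\varepsilon\},\qquad1\le i\le k.$$
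Since $\ln|p|$ is concave on $(r_i,r_{i+1})$, each $G_i$ is an interval, possibly empty. It contains no eigenvalue of $A$. By (W1), we can choose $\theta_{i1},\dots,\theta_{is}\ge r_i$ that include all eigenvalues of $B$ in $G_i$. Define
$$q(\lambda)=\prod_{i=1}^k\left[(1-\lambda/r_i)^{\nu_i}\prod_{l=1}^s(1-\lambda/\theta_{il})\right].$$
Then $q(0)=1$ and $\deg q=N_s(k)$.

Let $\lambda\in\operatorname{sp}(B)$, and suppose first that $|p(\lambda)|>\varepsilon$. Since $\lambda\ge\lambda_{\min}(A)$ and $p$ decreases from $1$ to $0$ on $[0,r_1]$, we must have $\lambda>r_1$. So $\lambda$ lies in some $G_i$, and $q(\lambda)=0$.

Suppose now that $|p(\lambda)|\le\varepsilon$. For every $\theta\ge r_i$,
$$|1-\lambda/\theta|\le\max\{1,|1-\lambda/r_i|\}. \tag{11}$$
Lemma 3.4 then gives $|q(\lambda)|\le\varepsilon$.

Thus $E_{N_s(k)}(B)\le\varepsilon$. The last claim follows from Lemma 3.2. $\square$

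Passing from one eliminated asset to another, or back to the projected method, may also create one small eigenvalue. Lemma 3.2 limits how small it can be.

**THEOREM 3.6.** *For $0<\varepsilon\le1/2$ and all $j,j'\in\{0,\dots,n\}$,*
$$K_\varepsilon(H_{j'})\le(6\log_2n+3)\,K_\varepsilon(H_j).$$

PROOF. Put $u_0=0$, $A=H_0+u_ju_j^T$ and $B=H_0+u_{j'}u_{j'}^T$. Then $B-A$ has rank at most two and at most one negative eigenvalue. Take $k=K_\varepsilon(A)\le n-1$, and take $p$ and $G_i$ as in the preceding proof. Let $\theta_{i1},\theta_{i2}\ge r_i$ include the eigenvalues of $B$ in $G_i$. By (W2), the only other eigenvalue of $B$ at which $|p|$ can exceed $\varepsilon$ is $\theta_0=\lambda_{\min}(B)$.

Since $p(\lambda)\ge1-k\lambda/r_1$ on $[0,r_1]$, we have $\lambda_{\min}(A)\ge r_1/(2k)$. Lemma 3.2 gives $\theta_0\ge r_1/(2nk)$. Hence, for $\lambda\ge\theta_0$,
$$|1-\lambda/\theta_0|\le2nk\lambda/r_1\le4n^2\max\{1,|1-\lambda/r_1|\}. \tag{12}$$

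Let $t=\lceil\log_2(4n^2)\rceil$, take the $\nu_i$ of (7) with $s=3$, and define
$$q(\lambda)=(1-\lambda/\theta_0)\,p(\lambda)^t\prod_{i=1}^k(1-\lambda/r_i)^{\nu_i}(1-\lambda/\theta_{i1})(1-\lambda/\theta_{i2}).$$
This polynomial vanishes at the eigenvalues of $B$ where $|p|>\varepsilon$. At the others, (10), (11) and (12) give $|q|\le4n^22^{-t}\varepsilon\le\varepsilon$. Finally, (8) and $\sum_{m<n}1/m\le\log_2n$ yield
$$\deg q\le N_3(k)+tk\le(4\log_2n+2\log_2n+3)k.\qquad\square$$

## 4. EXTREMAL EXAMPLES

In this section, we show that Theorem 3.5 cannot be improved by a single iteration. Table I compares it with the bound (4) for exact solution.

**Table I.** Iteration bounds after a positive semidefinite rank-one update

| Count $k$ before the update | 1 | 2 | 3 | 4 | 5 | 10 | 100 | 1000 |
|---|---|---|---|---|---|---|---|---|
| $\varepsilon=0$: $2k$ | 2 | 4 | 6 | 8 | 10 | 20 | 200 | 2000 |
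| $0<\varepsilon<1$: $N(k)$ | 2 | 5 | 9 | 13 | 18 | 45 | 773 | 10977 |

As in [6], the lower bounds come from Lagrange interpolation. For a finite set $X\subset(0,\infty)$, put
$$\Pi_x=\prod_{y\in X\setminus\{x\}}|1-x/y|,\qquad\Lambda(X)=\sum_{x\in X}\frac1{\Pi_x}.$$
Interpolation on $X$ gives $|q(0)|\le\Lambda(X)\max_X|q|$ whenever $\deg q<|X|$. Hence
$$E_{|X|-1}(B)\ge1/\Lambda(X)\qquad\text{for all nonempty }X\subset\operatorname{sp}(B). \tag{13}$$

We also use the secular equation [4]. If $D=\operatorname{diag}(r_1,\dots,r_k)$, then
$$\frac{\det(D+vv^T-\theta I)}{\det(D-\theta I)}=1+\sum_{m=1}^k\frac{v_m^2}{r_m-\theta}. \tag{14}$$
Any numbers $\theta_m$ with $r_1<\theta_1<r_2<\dots<r_k<\theta_k$ are the eigenvalues of some $D+vv^T$. Indeed, interlacing makes the partial fraction expansion of $\prod_m(\theta_m-\theta)/(r_m-\theta)$ have the form (14).

A small example already shows that doubling fails. Let
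$$A=\operatorname{diag}(1,\ 1,\ 10^4,\ 10^4,\ 10^4+0.1).$$
The polynomial $(1-\lambda)(1-\lambda/10^4)$ gives $E_2(A)<0.1$. A rank-one update of one block $\operatorname{diag}(1,10^4)$ produces $B$ with spectrum
$$X=\{1,\ 2,\ 10^4,\ 10^4+0.1,\ 2\cdot10^4\}.$$
Here $\Lambda(X)<3.1$, so $E_4(B)>0.3$. At tolerance $0.1$, two iterations have become five.

For the general construction, fix $k$, $s$ and $\varepsilon\in(0,1)$, and let $R\ge2$ be a parameter. For $1\le m\le k$, define
$$t_m=(s+2)^{m-1},\qquad r_m=R^{t_m},\qquad\delta_m=\frac{\varepsilon}{2^m\nu_m}\prod_{i<m}\frac{r_i}{r_m},$$
and the clusters
$$C_m=\{r_m(1+l\delta_m):l=0,\dots,\nu_m-1\}. \tag{15}$$

**LEMMA 4.1.** *(a) If $\operatorname{sp}(A)\subset\bigcup_mC_m$, then $E_k(A)\le\varepsilon$.*

*(b) Suppose that, for large $R$, the spectrum of $B=B(R)$ contains every $C_m$ and numbers $\theta_{ml}$, $1\le m\le k$, $1\le l\le s$. Suppose that $\theta_{ml}/r_m\to b_{ml}$ as $R\to\infty$, where $1<b_{m1}<\dots<b_{ms}<\infty$. Then*
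$$\liminf_{R\to\infty}E_{N_s(k)-1}(B)\ge1/\Lambda(\{1,b_{11},\dots,b_{1s}\}).$$

PROOF. (a) Let $\lambda\in C_m$, so that $r_m\le\lambda<2r_m$. The factor $|1-\lambda/r_i|$ is at most $2r_m/r_i$ for $i<m$, at most $\nu_m\delta_m$ for $i=m$, and at most $1$ for $i>m$. The product of these bounds is at most $\varepsilon$.

(b) Put $X_m=C_m\cup\{\theta_{m1},\dots,\theta_{ms}\}$ and $X=\bigcup_mX_m$. For large $R$ we have $|X|=N_s(k)$. Let $x\in X_m$ and $y\in X_i$ be distinct. As $R\to\infty$, the factor $|1-x/y|$

- is of exact order $R^{t_m-t_i}$ if $i<m$;
- is of exact order $\prod_{i'<m}R^{-(t_m-t_{i'})}$ if $x,y\in C_m$;
- tends to a positive limit for the other pairs with $i=m$;
- tends to $1$ if $i>m$.

Therefore the terms of $\Lambda(X)$ with $x\in X_1$ have a sum that tends to $\Lambda(\{1,b_{11},\dots,b_{1s}\})$. Also, $\Pi_x\to\infty$ if $x=\theta_{ml}$ with $m\ge2$.

It remains to consider $x\in C_m$ with $m\ge2$. Here $\Pi_x$ is of exact order $R^{\omega_m}$, where
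$$\omega_m=\sum_{i<m}(\nu_i+s+1-\nu_m)(t_m-t_i).$$
Each coefficient $\nu_i+s+1-\nu_m$ is at most $s+1$. Their sum is the integer $N_s(m-1)-(m-1)(\nu_m-1)$, which is positive by (7). Hence
$$\omega_m\ge t_m-(s+1)\sum_{i<m}t_i=1.$$
So $\Pi_x\to\infty$ in this case too, and (13) completes the proof. $\square$

**THEOREM 4.2.** *For all integers $k,s\ge1$ and all $\varepsilon,\gamma\in(0,1)$, there are matrices $A$ and $B$, with $B-A$ positive semidefinite of rank $s$, such that*
$$E_k(A)\le\varepsilon\qquad\text{and}\qquad E_{N_s(k)-1}(B)>\gamma.$$
*Consequently, over all dimensions and all such updates with $K_\varepsilon(A)\le k$, the maximum of $K_\varepsilon(B)$ is exactly $N_s(k)$.*

PROOF. Let $A$ be the direct sum of $s$ copies of $\operatorname{diag}(r_1,\dots,r_k)$ and a diagonal matrix listing the points of the clusters (15). Fix $b>0$. For large $R$, a rank-one update of the $l$th copy moves its eigenvalues to $\theta_{ml}=(1+lb)r_m$. Let $B$ be the result of these $s$ updates.

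As $b\to\infty$, the term of $\Lambda(\{1,1+b,\dots,1+sb\})$ at $x=1$ tends to $1$, and the other terms are $O(1/b)$. Choose $b$ so that their sum is below $1/\gamma$, and apply Lemma 4.1. The last claim follows from Theorem 3.5 on taking $\gamma=\varepsilon$. $\square$

Since $\gamma$ may be close to $1$, CG on $B$ can make almost no progress before iteration $N_s(k)$.

### 4.1. Application in Portfolio Selection

The updates produced by elimination are special, and one might hope that a good choice of asset avoids the loss. Circulant covariance matrices, for which all assets play the same role, show otherwise.

**LEMMA 4.3.** *Let $\Sigma\subset(0,\infty)$ be finite and nonempty. Assign an even integer $\mu_\lambda\ge2$ to each $\lambda\in\Sigma$, and put $n=1+\sum_\lambda\mu_\lambda$. There is a circulant covariance matrix $V$ of order $n$ with $\operatorname{sp}(V)=\operatorname{sp}(H_0)=\Sigma$ such that, for every $j\ge1$, $\operatorname{sp}(H_j)$ contains $\Sigma$ and the zeros of*
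$$\phi(\theta)=1+\sum_{\lambda\in\Sigma}\frac{\mu_\lambda}{1-\theta/\lambda}.$$
*Between consecutive points $a<b$ of $\Sigma$ there is one zero $\theta$, and it satisfies*
$$\frac{\mu_a}n\le\frac{\theta/a-1}{1-\theta/b}\le\frac n{\mu_b}. \tag{16}$$

PROOF. Since $n$ is odd, $\mathbf 1^\perp$ is the orthogonal sum of $(n-1)/2$ planes, each spanned by the discrete sine and cosine of one frequency. The projector onto each plane is circulant, with diagonal entries $2/n$. Let $V$ act as $\lambda$ on $\mu_\lambda/2$ of these planes, and as $\min\Sigma$ on $\mathbf 1$.

By Lemma 3.2 and (W1), $\Sigma\subset\operatorname{sp}(H_j)$. The component of $u_j$ in the $\lambda$-eigenspace of $H_0$ has squared norm $\lambda\mu_\lambda$. So the right side of (14) equals $\phi(\theta)$.

The function $\phi$ increases from $-\infty$ to $\infty$ on $(a,b)$. At its zero,
$$\sum_{\lambda\le a}\frac{\mu_\lambda}{\theta/\lambda-1}=1+\sum_{\lambda\ge b}\frac{\mu_\lambda}{1-\theta/\lambda}.$$
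The left side lies between $\mu_a/(\theta/a-1)$ and $n/(\theta/a-1)$. The right side lies between $\mu_b/(1-\theta/b)$ and $n/(1-\theta/b)$. This proves (16). $\square$

**THEOREM 4.4.** *For every $k\ge1$ and all $\varepsilon,\gamma\in(0,1)$, there is a covariance matrix on $n\le7N(k)/(1-\gamma)$ assets such that*
$$E_k(H_0)\le\varepsilon\qquad\text{and}\qquad E_{N(k)-1}(H_j)>\gamma\quad(j=1,\dots,n).$$
*If $\gamma\ge\varepsilon$, then $K_\varepsilon(H_0)=k$ and $K_\varepsilon(H_j)=N(k)$ for every $j\ge1$.*

PROOF. Apply Lemma 4.3 to the clusters (15) with $s=1$. Give the single point of $C_1$ the multiplicity $M_1=2\lceil2N(k)/(1-\gamma)\rceil$, and give every other point multiplicity $2$. Let $M_m$ be the total multiplicity of $C_m$. Then $n-M_1<2N(k)$, which gives the bound on $n$.

For each fixed $b>1$,
$$\lim_{R\to\infty}\phi(br_m)=1+\sum_{i>m}M_i-\frac{M_m}{b-1}.$$
This limit changes sign at $b_m=1+M_m/(1+\sum_{i>m}M_i)$. Hence $\phi$ has a zero $\theta_m$ with $\theta_m/r_m\to b_m$. Moreover,
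$$\Lambda(\{1,b_1\})=\frac{b_1+1}{b_1-1}=1+\frac{2(n-M_1)}{M_1}<2-\gamma<\frac1\gamma.$$
Lemma 4.1 gives both inequalities for large $R$. The equalities follow from Theorem 3.5, since $N$ is strictly increasing. $\square$

The condition numbers in this construction grow very rapidly with $k$. The logarithmic loss does not depend on that feature.

**THEOREM 4.5.** *There is an absolute constant $c>0$ with the following property. For every sufficiently large $k$, there is a covariance matrix on $O(k^2)$ assets, with $\kappa(V)\le2k^4$, such that*
$$K_\varepsilon(H_0)\le k\qquad\text{and}\qquad K_\varepsilon(H_j)\ge ck\ln k$$
*for every $j\ge1$ and every $\varepsilon\in[1/k,c]$.*

PROOF. All implied constants are absolute. For distinct $i,m\in\{1,\dots,k\}$, put
$$\ell_{mi}=\ln|1-m^4/i^4|,\qquad S_m=\sum_{i\ne m}\ell_{mi}.$$

*Step 1: three estimates.* The product formulas for $\sin$ and $\sinh$ give
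$$\prod_{i\ge1,\ i\ne m}|1-m^4/i^4|=\frac{\sinh\pi m}{4\pi m}.$$
The factors with $i>k$ are below $1$. Also, the positive $\ell_{mi}$ sum to at most $4\sum_{i<m}\ln(m/i)\le4m$. Hence
$$S_m\ge\pi m-O(\ln2m),\qquad\sum_{i\ne m}|\ell_{mi}|\le8m-S_m. \tag{17}$$
The function $|\ln t|\,\big|\ln|1-t^{-4}|\big|$ is bounded by a multiple of $\min\{t^{-1/2},t^{-2}\}$, which is decreasing and integrable on $(0,\infty)$. So there is an absolute constant $\eta\in(0,1]$ such that
$$\eta\sum_{i\ne m}|\ln(i/m)|\,|\ell_{mi}|\le m. \tag{18}$$

*Step 2: the matrix.* In place of (15), take
$$\tau_m=1+\big\lfloor\eta\max\{0,\ln(m/\sqrt k)\}\big\rfloor,\qquad\delta_m=k^{-2}e^{-S_m},$$
$$C_m=\{m^4(1+l\delta_m):l=0,\dots,\tau_m-1\}.$$
Then
$$\tau_m\le1+\ln m,\qquad|\tau_i-\tau_m|\le1+\eta|\ln(i/m)|. \tag{19}$$
If $\tau_m>1$, then $m>\sqrt k$, and (17) gives $\delta_m\le e^{-\sqrt k}$ for large $k$. Apply Lemma 4.3 with multiplicity $2\lceil k^2/m^2\rceil$ at each point of $C_m$. Then $n=O(k^2)$ and $\kappa(V)\le2k^4$.

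For $\lambda\in C_m$ and $i\ne m$, we have $|1-\lambda/i^4|\le(1+k^5e^{-\sqrt k})e^{\ell_{mi}}$. So, for large $k$,
$$\prod_{i=1}^k|1-\lambda/i^4|\le2\tau_m\delta_me^{S_m}\le1/k.$$
Thus $E_k(H_0)\le1/k$.

*Step 3: the new eigenvalues.* For $m<k$, let $\theta_m$ be the zero of $\phi$ between $a=\max C_m$ and $b=(m+1)^4$. The relative gaps $\theta_m/a-1$ and $1-\theta_m/b$ have sum at least $1-a/b\ge1/(m+1)$. By (16), each is at most $O(m^2)$ times the other. Hence both are at least a constant multiple of $m^{-3}$.

Put $X_m=C_m\cup\{\theta_m\}$ and $X=\bigcup_{m<k}X_m$. Then $X\subset\operatorname{sp}(H_j)$ for all $j\ge1$. Counting only the indices $m\ge k/2$ gives $|X|\ge(\eta/5)k\ln k$ for large $k$.

*Step 4: interpolation.* Let $x\in X_m$ and $y\in X_i$ be distinct. Both partial derivatives of $\ln|1-\xi^4/\zeta^4|$ are bounded in modulus by $4\xi/(\zeta|\xi-\zeta|)$. If $|i-m|\ge2$, applying this bound on $[m,m+1]\times[i,i+1]$ gives
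$$\ln|1-x/y|\ge\ell_{mi}-O\!\left(\frac m{i|i-m|}\right).$$
Since $|X_i|\le2+\ln i$, these errors sum to $O(\ln^22m)$.

There are $O(\ln2m)$ points $y$ with $|i-m|\le1$. If $x,y\in C_m$, then $|1-x/y|\ge\delta_m/2$. For the other such pairs, Step 3 gives $\ln|1-x/y|\ge-O(\ln2m)$. Note also that $\ell_{m,m\pm1}\le\ln15$, that $\ell_{mk}<0$, and that $(\tau_m-1)\ln\delta_m\le0$. Therefore, for every $x\in X_m$,
$$\ln\Pi_x\ge\sum_{i\ne m}(\tau_i+1)\ell_{mi}+(\tau_m-1)\ln\delta_m-O(\ln^22m).$$
As $\tau_m=1$ unless $m>\sqrt k$, we have $(\tau_m-1)\ln k=O(\ln^22m)$. Using (17), (18) and (19), we obtain
$$\begin{aligned}\ln\Pi_x&\ge2S_m+\sum_{i\ne m}(\tau_i-\tau_m)\ell_{mi}-O(\ln^22m)\\&\ge3S_m-9m-O(\ln^22m)\\&\ge(3\pi-9)m-O(\ln^22m).\end{aligned}$$
Since $3\pi>9$, the sum $\Lambda(X)$ is bounded by an absolute constant. Now (13) proves the theorem. $\square$

Finally, we show that the order $\log n$ in Theorem 3.6 is attained between two choices of asset. The example is a single-index model in which asset $n$ is the index itself. It uses the familiar delay caused by one small eigenvalue [1; 10].

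**THEOREM 4.6.** *Fix $\varepsilon\in(0,1)$. For every sufficiently large $n$, there is a covariance matrix such that*
$$K_\varepsilon(H_n)\le\lceil\log_3(1/\varepsilon)\rceil\qquad\text{and}\qquad K_\varepsilon(H_j)>\tfrac13\ln n\quad(0\le j<n).$$

PROOF. Put $t=\lfloor\frac13\ln n\rfloor$ and
$$V=\mathbf 1\mathbf 1^T+\operatorname{diag}(v_1,\dots,v_{n-1},0),$$
where the $v_i$ lie in $Y=\{1+l/t:1\le l\le t\}$ and take each of these values at least three times. Then $H_n=\operatorname{diag}(v_i)$ has its spectrum in $[1,2]$. Powers of $1-2\lambda/3$ give the first bound.

Let $j<n$. By Lemma 3.2 and (W1), $Y\subset\operatorname{sp}(H_j)$. The vector $z=(1,\dots,1,1-n)^T$ equals $Z_jx$ for some $x$ with $\|x\|\ge n-1$, and $z^TVz\le2(n-1)$. Hence $\theta=\lambda_{\min}(H_j)\le2/(n-1)$. For large $n$,
$$\Lambda(Y\cup\{\theta\})\le(1-\theta)^{-t}+2\theta\sum_{l=1}^t\frac{(2t)^{t-1}}{(l-1)!\,(t-l)!}\le(1-\theta)^{-t}+\theta(4e)^t.$$
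The right side tends to $1$, because $(4e)^t\le n^{0.8}$. By (13), $E_t(H_j)>\varepsilon$ for large $n$. $\square$

## 5. CONCLUSION

We have determined the worst-case effect of a positive semidefinite rank-$s$ update on the CG iteration count at any tolerance in $(0,1)$. A count of $k$ can become $N_s(k)$ and no more. For rank one this is asymptotic to $k\log_2k$, and eliminating an asset from a minimum-variance problem can incur the full cost for every choice of the asset. For $\varepsilon\le1/2$, the projected method and all $n$ eliminations have counts within a factor $6\log_2n+3$ of one another, and the logarithm is necessary.

These results compare worst starting points, which may differ between formulations. They also assume exact arithmetic. The extremal spectra contain very narrow clusters when $k$ is large, and we make no claim about the corresponding counts in floating-point arithmetic.
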